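# Simple conditions for the geometric convergence of the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

We give conditions on the shape of a target density on $\mathbb R^n$ under which the Gibbs sampler, from almost every starting point, is geometrically ergodic and obeys a central limit theorem for every square integrable function. For log-concave densities, and more generally for densities $V^{-\beta}$ with $V$ convex and $\beta>n$, we find a necessary and sufficient condition, for any given blocking and for systematic or random scan. A related sufficient condition needs neither convexity nor smoothness. The sampler proves to be geometrically ergodic for every density which is a finite product of log-concave functions of linear predictors, but not for every strongly log-concave density.

Markov chain Monte Carlo * Gibbs sampler * geometric ergodicity * central limit theorem * log-concavity * parametrization

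## 1. Introduction

The Gibbs sampler simulates from a density $\pi$ on $\mathbb R^n$ by redrawing blocks of coordinates from their conditional distributions. Roberts and Smith (1994) showed that its convergence can be read from $\pi$ itself: under mild regularity assumptions, a connected support is enough, however the coordinates are chosen or blocked. They also drew attention to the difficulty of obtaining rates of convergence and checkable conditions for central limit theorems.

Several kinds of answer have been given. General criteria for geometric ergodicity can be stated in terms of the transition kernel or the conditional distributions (Schervish and Carlin, 1992; Chan, 1993; Roberts and Polson, 1994). Drift conditions can be verified one model at a time, and the outcome may depend on the parametrization (Papaspiliopoulos and Roberts, 2008).

Closer to our purpose, Hwang and Sheu (1998) treat bounded perturbations of log-concave densities under growth conditions, and Roberts and Rosenthal (1998) treat uniform distributions. Bounds explicit in the dimension are known for convex bodies (Laddha and Vempala, 2020; Narayanan et al., 2023) and for smooth strongly log-concave densities (Ascolani et al., 2024). They are also known under a Poincaré inequality combined with regularity of the conditionals (Goyal et al., 2025). These results do not determine which targets give a geometrically ergodic sampler, even among log-concave ones.

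This paper settles that question for log-concave densities and for the heavier-tailed densities $V^{-\beta}$, with $V$ convex and $\beta>n$, studied by Borell (1975). The condition is that every point of low density should lie in a bounded enlargement of a product set on which the density is twice as high (Theorem 3). We also give a sufficient condition for arbitrary densities (Theorem 2). For example, if $\pi=e^{-U}$, with $U$ twice continuously differentiable and tending to infinity, it is enough that
$$\limsup_{|x|\to\infty}\frac{\|\nabla^2U(x)\|}{|\nabla U(x)|^2}<\frac1n, \tag{1}$$
where $\|\cdot\|$ is the operator norm. The constant $1/n$ is sharp. Our results concern the existence of a geometric rate, and we do not estimate its dependence on $n$.

Some of the tools are borrowed. The use of an isoperimetric inequality on small cubes comes from the work on convex bodies just cited. Chaining combined with maximal functions is a standard route to Poincaré inequalities (Hajłasz and Koskela, 2000). The covering in Section 5 adapts the regions of Macbeath (1952), as used by Ewald et al. (1970).

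Section 2 describes the sampler and the main condition, and Section 3 supplies the Markov chain theory. General targets are considered in Section 4 and convex ones in Section 5. Section 6 deals with regression models and with the relation to the Metropolis algorithm.

## 2. Informal description

### 2.1. The sampler

A blocking divides the coordinates into $k\ge2$ groups, so that $\mathbb R^n=E_1\oplus\cdots\oplus E_k$, where each $E_l$ is a coordinate subspace. The blocking is *scalar* if $k=n$. Let $P_l$ be the kernel which redraws the $l$th block from its conditional density given the others. The systematic and random scan samplers have kernels
$$K_S=P_1P_2\cdots P_k,\qquad K_R=k^{-1}(P_1+\cdots+P_k).$$

### 2.2. Boxes

A *box* is a product of non-empty, bounded, open, centrally symmetric convex sets, one in each $E_l$. A *rectangle* is a product of $n$ bounded open intervals, and is a box for every blocking. If $R$ is a box or a ball, $\lambda R$ denotes its enlargement by the factor $\lambda\ge1$ about its own centre.

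For the uniform distribution on a box, one sweep gives an exact draw, however elongated the box may be. Boxes are therefore the natural units in which to measure distance. We should expect a quick return from the tails if a region of higher density is always a bounded number of these units away. This suggests the following.

**Doubling condition.** There are $\lambda\ge1$ and $t_0>0$ such that every $x$ with $0<\pi(x)\le t_0$ lies in $\lambda R$ for some box $R$ on which $\pi\ge2\pi(x)$.

Both the size and the shape of $R$ may depend on $x$. Without convexity we shall also need a route from $x$ to $R$, and a larger factor than 2.

## 3. Mathematical framework

We write $|A|$ for Lebesgue measure, $D=\{\pi>0\}$ and $D_t=\{\pi>t\}$, so that
$$\int_0^\infty|A\cap D_{at}|\,dt=\pi(A)/a,\qquad a>0. \tag{2}$$
Where a conditional density is undefined, we replace it by a fixed density. On $L^2(\pi)$, $P_l$ is the orthogonal projection onto the functions not depending on the $l$th block.

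A kernel $K$ is *geometrically ergodic* if, for some $\rho<1$,
$$\|K^t(x,\cdot)-\pi\|_{TV}\le C(x)\rho^t,\qquad t\ge1,$$
with $C(x)<\infty$ for $\pi$-almost every $x$.

Call $N$ a *defect set* for a measurable set $A$ if there are measurable sets $A_1,\dots,A_k$, with $A_l+E_l=A_l$, all of which agree with $A$ outside $N$. Then $N$ is also a defect set for $A^c$. We shall aim to prove that, for some constant $C$,
$$\min\{\pi(A),\pi(A^c)\}\le C\pi(N)\quad\text{whenever $N$ is a defect set for $A$}. \tag{3}$$
A defect set for any blocking is one for the scalar blocking. Hence (3) for the scalar blocking implies (3) for all blockings.

In the other direction, say that the sampler *has traps* if, for every $\varepsilon>0$, there is an open set $F$ with
$$0<\pi(F)<\varepsilon,\qquad \pi(F+E_l)\le(1+\varepsilon)\pi(F),\quad l=1,\dots,k. \tag{4}$$

**Theorem 1.** *Let $K$ be $K_S$ or $K_R$.*

(i) *If (3) holds, then $K$ has norm less than one on the mean zero functions of $L^2(\pi)$ and is geometrically ergodic. For every $f\in L^2(\pi)$ and $\pi$-almost every starting point, $t^{-1/2}\sum_{s=1}^t\{f(X^s)-\pi(f)\}$ has a limiting normal distribution, possibly degenerate.*

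(ii) *If the sampler has traps, then $K$ is not geometrically ergodic.*

**Proof.** (i) Given $A$, put $g_l=P_l1_A$, $A_l=\{g_l>\frac12\}$ and $N=\bigcup_l(A\triangle A_l)$. Then
$$\pi(N)\le\sum_l\pi(\min\{g_l,1-g_l\})\le2\sum_l\pi(g_l(1-g_l))=2k\int_AK_R(x,A^c)\,\pi(dx).$$
Thus $K_R$ has positive conductance. By Cheeger's inequality (Lawler and Sokal, 1988), there is $\gamma>0$ with $\sum_l\|f-P_lf\|^2\ge\gamma\|f\|^2$ for all $f$ of mean zero. Since $K_R$ is non-negative definite, its norm on such functions is at most $1-\gamma/k$.

The passage to $K_S$ is known (see Chlebicka et al., 2023), and runs as follows. Apply the projections one at a time to obtain $f=f_0,f_1,\dots,f_k=K_Sf$, and put
$$\Delta=\|f\|^2-\|f_k\|^2=\sum_j\|f_j-f_{j-1}\|^2.$$
The range of each $P_l$ contains some $f_j$, and $\|f-f_j\|^2\le k\Delta$. Hence $\gamma\|f\|^2\le k^2\Delta$, which is the required bound.

By approximation, the chain converges in total variation from every initial law absolutely continuous with respect to $\pi$. The points from which it almost surely never leaves $D$ form an absorbing set of full measure. From such a point its law is absolutely continuous once every block has been redrawn. So the chain converges from that point, and is $\pi$-irreducible and aperiodic on the absorbing set. For such chains an $L^2$ spectral gap implies geometric ergodicity (Kontoyiannis and Meyn, 2012).

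Finally, $\sum_tK^t(f-\pi(f))$ converges in $L^2(\pi)$. This gives the central limit theorem for the stationary chain (Gordin and Lifšic, 1978), and convergence in total variation transfers it to almost every starting point.

(ii) Let $F$ satisfy (4) and put $g_l=P_l1_F$. Start from $\pi(\cdot\mid F)$ and update blocks $l_1,\dots,l_m$ in turn. Let $Y$ be the stationary Gibbs sampler for the target $\pi(\cdot\mid F)$, with the same order of updates. An update of $Y$ in block $l$ has density $1_F/g_l$ relative to $P_l$, and
$$\mathbb E\{1/g_l(Y^s)\}=\pi(g_l>0)/\pi(F)\le1+\varepsilon .$$
By two applications of Jensen's inequality, the original chain stays in $F$ with probability
$$\mathbb E\prod_{s=1}^mg_{l_s}(Y^s)\ge\exp\sum_{s=1}^m\mathbb E\log g_{l_s}(Y^s)\ge(1+\varepsilon)^{-m}. \tag{5}$$

Suppose $K$ is geometrically ergodic. Then there are a $\pi$-integrable $W\ge1$ and constants $C$ and $\rho<1$ such that, almost everywhere, $|K^tf-\pi(f)|\le C\rho^tW$ whenever $|f|\le W$ (Roberts and Rosenthal, 1997, Proposition 2.1). Fix $t$ with $C\rho^t\le\frac14$. For small $\varepsilon$ we have $\pi(W1_F)\le\frac14$, and so $K^t(W1_F)\le W/2$. The probability of staying in $F$ for $jt$ iterations is then $O(2^{-j})$. This contradicts (5) once $(1+\varepsilon)^{kt}<2$. □

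All our proofs of (3) begin with the following local version.

**Lemma 1.** *If $N$ is a defect set for $A$ and $R$ is a box, then $\min\{|R\cap A|,|R\setminus A|\}\le2n|R\cap N|$.*

**Proof.** Under the uniform distribution on $R$ the blocks are independent. With $\alpha=|R\cap A|/|R|$, the Efron–Stein inequality gives
$$\alpha(1-\alpha)\le\sum_l\mathbb E(1_A-1_{A_l})^2\le k|R\cap N|/|R|.\qquad\square$$

## 4. Sufficient conditions for general targets

In this section defect sets refer to the scalar blocking.

**Lemma 2.** (i) *For any family of rectangles, $|\bigcup\lambda R|\le\lambda^n|\bigcup R|$.*

(ii) *The union of all rectangles with $|A\cap R|>\eta|R|$ has measure at most $C_n\eta^{-2}|A|$.*

(iii) *For almost every $x$, $|A\cap R|/|R|\to1_A(x)$ as the diameter of a rectangle $R\ni x$ tends to zero.*

**Proof.** Parts (ii) and (iii) follow from the $L^2$ strong maximal inequality and the strong differentiation theorem of Jessen et al. (1935).

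For (i) in one dimension, each interval $I$ lies in a component $J$ of the union, and $\lambda I\subseteq\lambda J$ if $J$ is bounded. Summing over components gives the result. In general, enlarge one coordinate at a time and use Fubini's theorem. □

Let $0<c<1$. A *$c$-chain from $R$ to $x$* is a sequence of rectangles $R=R_0,R_1,\dots$, with diameters tending to zero, such that
$$x\in c^{-1}R_j,\qquad|R_j\cap R_{j+1}|\ge c\max\{|R_j|,|R_{j+1}|\},\qquad j\ge0 .$$
We say that $x$ is *$c$-linked* to $R$ if there is such a chain with $\pi\ge c\pi(x)$ on every $R_j$.

For example, if $x\in R$ and $c\le(3/4)^n$, the rectangles $x+(3/4)^j(R-x)$ form a $c$-chain inside $R$.

Given $A$, call a rectangle $R$ *black* if $|R\setminus A|\le c|R|/4$, and *white* if $|R\cap A|\le c|R|/4$. No rectangle is both.

**Lemma 3.** *Let $N$ be a defect set for $A$, and let $\Omega$ be measurable. There is a set $Z$, with $|Z|\le C_{n,c}|N\cap\Omega|$, having the following property. If $x\notin Z$ and there is a $c$-chain from $R$ to $x$ inside $\Omega$, then $R$ is black when $x\in A$ and white when $x\notin A$.*

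**Proof.** Put $\eta=c/(8n)$. Let $Z$ be the union of the sets $c^{-1}R$ over all rectangles with $|N\cap\Omega\cap R|>\eta|R|$, together with the null set of Lemma 2(iii). The bound on $|Z|$ follows from Lemma 2(i) and (ii).

If $x\notin Z$, every member of the chain has $|N\cap R_j|\le\eta|R_j|$, and so is black or white by Lemma 1. A black and a white rectangle overlap in at most $c/2$ times the larger of their volumes. All the $R_j$ therefore have the same colour. The proportion of $A$ in $c^{-1}R_j$, and hence in $R_j$, tends to $1_A(x)$, which identifies the colour. □

**Theorem 2.** *Suppose there are constants $c\in(0,1)$, $\lambda\ge1$ and $M>\lambda^n$, and a rectangle $R_*$, such that almost every $x\in D$ is $c$-linked either to $R_*$ or to a rectangle $R_x$ with*
$$x\in\lambda R_x,\qquad\pi\ge M\pi(x)\ \text{ on }R_x .$$
*Then the conclusions of Theorem 1(i) hold for every blocking.*

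**Proof.** We may assume $c\le(3/4)^n$. Let $N$ be a defect set for $A$. Exchanging $A$ and $A^c$ if necessary, suppose that $R_*$ is not black. Fix $t>0$ and take $Z$ from Lemma 3 with $\Omega=D_{ct}$. Add to $Z$ the null set on which the hypothesis fails.

Let $x\in(A\cap D_t)\setminus Z$. Any chain linking $x$ to a rectangle lies in $\Omega$, so that rectangle is black. Thus $x$ is not linked to $R_*$, and $R_x$ exists, is black and lies in $D_{Mt}$. Let $G$ be the union of these $R_x$. By Lemma 2(i),
$$|A\cap D_t|\le|Z|+\lambda^n|G|.$$

If $y\in R_x\setminus Z$, there is a $c$-chain from $R_x$ to $y$ inside $R_x\subseteq\Omega$. Since $R_x$ is not white, $y\in A$. Hence $G\subseteq(A\cap D_{Mt})\cup Z$, and
$$|A\cap D_t|\le\lambda^n|A\cap D_{Mt}|+(1+\lambda^n)C_{n,c}|N\cap D_{ct}| .$$
Integrating over $t$ by (2), we obtain
$$(1-\lambda^n/M)\,\pi(A)\le(1+\lambda^n)C_{n,c}\,c^{-1}\pi(N),$$
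which proves (3). □

To obtain a condition free of the choice of coordinates, we use balls. Call $\pi$ *robust* if the conclusions of Theorem 1(i) hold for every blocking after every bi-Lipschitz change of variables $\varphi$ from $\mathbb R^n$ onto itself.

For $0<b\le1$, say that $x$ is *$b$-joined* to the open ball $B(y,r)$ if there is a 1-Lipschitz path $z:[0,r/b]\to\mathbb R^n$ from $x$ to $y$ with $\pi\ge b\pi(x)$ on every ball $B(z(s),bs)$. Slowing the path shows that this property persists when $b$ is decreased. A straight path will do if $x\in b^{-1}B(y,r)$ and $\pi\ge b\pi(x)$ on the convex hull of $x$ and the ball.

**Corollary 1.** *Suppose that for every $\Lambda>1$ there are $b$, $\lambda$ and a ball $B_*$ such that almost every $x\in D$ is $b$-joined either to $B_*$ or to a ball $B$ with $x\in\lambda B$ and $\pi\ge\Lambda\lambda^n\pi(x)$ on $B$. Then $\pi$ is robust.*

**Proof.** Let $\varphi$ have bi-Lipschitz constant $L$. Choose a version of its Jacobian with values in $[L^{-n},L^n]$, so that ratios of densities change by a factor of at most $L^{2n}$. Replace $B(y,r)$ by $B(\varphi(y),r/L)$ and $z(s)$ by $\varphi(z(s/L))$. The hypothesis then holds for the new density, with constants $bL^{-2n}$, $L^2\lambda$ and $\Lambda L^{-4n}$. It therefore suffices to treat the original coordinates.

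Put $s_j=(1-b/(4\sqrt n))^jr/b$, and let $R_j$ be the cube with centre $z(s_j)$ and half-side $h_j=bs_j/\sqrt n$. It lies in $B(z(s_j),bs_j)$. Consecutive centres are at most $h_j/4$ apart, and $h_{j+1}\ge3h_j/4$. Thus $x$ is $c$-linked to $R_0$, with $c=\min\{b/(2\sqrt n),(3/4)^n\}$. Also $\lambda B(y,r)\subseteq\sqrt n\lambda R_0$. Theorem 2 applies on taking $\Lambda>n^{n/2}$. □

Recall that a bounded open set $D$ is a *John domain* if there are $y\in D$ and $b>0$ such that each point of $D$ is connected to $y$ by a unit speed path with $B(z(s),bs)\subseteq D$. Bounded connected Lipschitz domains are examples.

**Corollary 2.** *Each of the following implies that $\pi$ is robust.*

(i) *$D$ is a John domain, on which $\pi$ is bounded away from zero and infinity.*

(ii) *$\pi=e^{-U}$, where $U\in C^2(\mathbb R^n)$ tends to infinity and satisfies (1).*

(iii) *$\pi=e^{-U}$, where $U\in C^1(\mathbb R^n)$ and*
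$$\liminf_{|x|\to\infty}x\cdot\nabla U>n,\qquad\liminf_{|x|\to\infty}\frac{x\cdot\nabla U}{|x|\,|\nabla U|}>0 .$$

**Proof.** In (i), every point is joined to the largest ball in $D$ about $y$, on letting its path rest at $y$. In (ii) and (iii), the points of any bounded set are joined to the unit ball by straight paths, with a common $b$. So we need only consider large $|x|$.

(ii) Put $\ell=1/|\nabla U|$. Outside some closed ball, $|\nabla\ell|\le\kappa$, where $0<\kappa<1/n$. Let $u_0$ be the maximum of $U$ on that ball. If $U(z)>u_0+2$, then
$$|U-U(z)|\le2\quad\text{on }B(z,\ell(z)). \tag{6}$$
Indeed, $\ell\ge\ell(z)/2$ along any radius for as long as it avoids the closed ball. So $U$ changes by at most 2, and the radius cannot reach that ball.

Fix $\tau>0$ and let $U(x)>u_0+2+\tau$. Follow the flow $z'=-\nabla U/|\nabla U|^2$ from $x$ for time $\tau$, ending at $y$, and put $r=\ell(y)$. Along the flow $U$ decreases at unit rate, the speed is $\ell$, and $|(\log\ell)'|\le\kappa$. Hence $\ell\ge re^{-\kappa\tau}$ throughout, and the length of the path is at most $\tau e^{\kappa\tau}r$.

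Traverse this path at unit speed and then rest at $y$. By (6), $x$ is $b$-joined to $B=B(y,r)$, with $b=\min\{e^{-2},e^{-2\kappa\tau}/\tau\}$, and $\pi\ge e^{\tau-2}\pi(x)$ on $B$. Moreover $x\in\lambda B$ with $\lambda=1+\tau e^{\kappa\tau}$. Since $e^{\tau-2}/\lambda^n\to\infty$ as $\tau\to\infty$, Corollary 1 applies.

(iii) Let $a>n$ and $\delta\in(0,1)$ be smaller than the two lower limits, respectively. Fix $\theta<\frac12$ and put $B=B(\theta x,\delta\theta|x|/4)$. Consider a segment from a point of $B$ to $x$ or to $2\theta x$. Its direction, and the direction $p/|p|$ of each of its points $p$, are within $\delta/2$ of $x/|x|$. For large $|x|$, $U$ is therefore non-decreasing along it.

Thus $\pi\ge\pi(x)$ on the convex hull of $x$ and $B$, and $\pi\ge\pi(2\theta x)\ge(2\theta)^{-a}\pi(x)$ on $B$. Here $x\in\lambda B$ with $\lambda=4/(\delta\theta)$, and $(2\theta)^{-a}/\lambda^n\to\infty$ as $\theta\to0$. □

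The second condition in (iii) is the one used by Jarner and Hansen (2000) for the random walk Metropolis algorithm. There it is combined with tails lighter than exponential, whereas here polynomial tails are allowed.

## 5. Necessary and sufficient conditions for convex targets

Call $\pi$ a *convex target* if $\pi=V^{-\beta}$, where $\beta>n$ and $V:\mathbb R^n\to(0,\infty]$ is convex. Every log-concave density $e^{-U}$ is of this form, with $V=e^{U/\beta}$, and so is every multivariate $t$ density. We use the version for which $D$ is open. Then $V$ is continuous on $D$, and each $D_t$ is open, convex and of finite volume, hence bounded.

The density is also bounded. Fix $v$ with $|\{V<v\}|>0$. If $V(z)\le v$, contracting $\{V<v\}$ towards $z$ by the factor $V(z)/v$ gives a set on which $V\le2V(z)$. Its probability is at least a constant times $V(z)^{n-\beta}$, so $V(z)$ is bounded below.

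We first show that the factor 2 in the doubling condition can be amplified.

**Lemma 4.** *Let $\pi$ be a convex target satisfying the doubling condition. For every $\Lambda>1$ there are $\lambda_1\ge1$ and $t_1>0$ such that every $x$ with $0<\pi(x)\le t_1$ lies in $\lambda_1R$ for a box $R$ on which $\pi\ge\Lambda\lambda_1^n\pi(x)$. The same holds with balls in place of boxes in both hypothesis and conclusion.*

**Proof.** Put $q=2^{-1/\beta}$, fix an integer $J\ge1$, and let $\pi(x)\le2^{-J}t_0$. Starting from $x_0=x$, let $R_j=x_j+S_j$ be the box, with centre $x_j$, which the doubling condition provides for $x_{j-1}$. Stop at the first $m$ with $V(x_m)\le q^JV(x)$. Then $m\le J$, and the condition is available at each earlier point.

With $\theta=q^J/J$, form the Minkowski combination
$$R=(1-m\theta)x_m+\theta(R_1+\cdots+R_m).$$
By convexity, $V\le2q^JV(x)$ on $R$. This box is $y+\theta S$, where $S=S_1+\cdots+S_m$ and $y$ is a convex combination of $x_1,\dots,x_m$. Each $x-x_j$ lies in $\lambda S$, so $x\in\lambda_1R$ with $\lambda_1=\lambda/\theta$. Finally,
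$$(2q^J)^{-\beta}/\lambda_1^n=2^{-\beta}(\lambda J)^{-n}q^{-J(\beta-n)}\to\infty\quad\text{as }J\to\infty .$$
The argument for balls is identical. □

Lemma 2 is not available for general boxes, whose factors may be long and thin in arbitrary directions. Inside a convex set there is a substitute.

Let $\Gamma$ be bounded, open and convex. For $y\in\Gamma$, let $|\cdot|_y$ be the norm whose open unit ball is $(\Gamma-y)\cap(y-\Gamma)$. Writing $w_l$ for the component of $w$ in $E_l$, put
$$\|w\|_y=k\max_l|w_l|_y\ge|w|_y,\qquad Q_\Gamma(y)=\{y+w:\|w\|_y<1/30\}.$$
Then $Q_\Gamma(y)$ is a box in $\Gamma$.

**Lemma 5.** *The norm $\|\cdot\|_y$ depends continuously on $y$, and there are countably many boxes $H_j\subseteq\Gamma$ such that*

(i) *each $Q_\Gamma(y)$ lies in some $H_j$ with $|Q_\Gamma(y)|\ge20^{-n}|H_j|$;*

(ii) *no point lies in more than $60^n$ of the $H_j$;*

(iii) *if a box $R\subseteq\Gamma$ has its centre in $H_j$, then $\lambda R\subseteq7n\lambda H_j$ for all $\lambda\ge1$.*

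**Proof.** If $a=\|y'-y\|_y<1$ and $|w|_y<1-a$, then $y'\pm w\in\Gamma$. Hence $\|\cdot\|_{y'}\le(1-a)^{-1}\|\cdot\|_y$. Applying this also with $y$ and $y'$ exchanged gives continuity, and shows that the two norms are within a factor 2 when $a\le\frac13$.

Choose a maximal disjoint family $Q_\Gamma(y_j)$ and put $H_j=10Q_\Gamma(y_j)$.

(i) Any $Q_\Gamma(y)$ meets some $Q_\Gamma(y_j)$. The norms at $y$ and $y_j$ are then within a factor 4, so $Q_\Gamma(y)\subseteq9Q_\Gamma(y_j)\subseteq H_j$. In particular $y\in H_j$, so the norms are within a factor 2, which gives the volume bound.

(ii) Suppose $z\in H_j$. In the norm $\|\cdot\|_z$, the set $Q_\Gamma(y_j)$ contains a ball of radius $1/60$ and lies in the unit ball about $z$. These sets are disjoint.

(iii) If $y$ is the centre of $R$ and $y+w\in R$, then $y\pm w_l\in\Gamma$ for each $l$, so $\|w\|_y<k$. Thus $\|y+\lambda w-y_j\|_{y_j}<2k\lambda+\frac13\le7n\lambda/3$. □

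**Lemma 6.** *Let $\Gamma'\subseteq\Gamma$ be bounded open convex sets, and let $X$ be the set of points of $\Gamma$ lying in $\lambda R$ for some box $R\subseteq\Gamma'$. If $N$ is a defect set for $A$, then*
$$|A\cap X|\le(8400n\lambda)^n|A\cap\Gamma'|+C_{n,\lambda}|N\cap\Gamma| .$$

**Proof.** Call $H_j$ *clean* if $|N\cap H_j|\le20^{-n}|H_j|/(8n)$. Its *minority* is then the smaller of $H_j\cap A$ and $H_j\setminus A$. By Lemma 1, this has measure at most $2n|N\cap H_j|\le20^{-n}|H_j|/4$.

Let $Z$ be the union of the minorities of the clean boxes and of the sets $7n\lambda H_j$ for the others. By Lemma 5(ii), $|Z|$ is at most $|N\cap\Gamma|$ times a constant depending on $n$ and $\lambda$.

Let $x\in(A\cap X)\setminus Z$, and take a box $R\subseteq\Gamma'$, with centre $y$, such that $x\in\lambda R$. For $0<s\le1$, the box $x+s(R-x)$ lies in $\Gamma$, has centre $y_s=x+s(y-x)$, and its enlargement by $\lambda$ contains $x$. By Lemma 5(iii), every $H_j$ containing $y_s$ is clean. This is also true of $y_0=x$.

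By Lemma 5(i), the proportion of $A$ in $Q_\Gamma(y_s)$ is therefore always at most $\frac14$ or at least $\frac34$. It is continuous in $s$. It is at least $\frac34$ at $s=0$, since $x\in A$ belongs to no minority, and so it is at least $\frac34$ at $s=1$. It follows that $Q_\Gamma(y)\setminus A$ is contained in a minority. Since $Q_{\Gamma'}(y)\subseteq Q_\Gamma(y)$, we have
$$Q_{\Gamma'}(y)\subseteq G:=(A\cap\Gamma')\cup Z .$$

Now let $H'_j$ be the boxes of Lemma 5 for $\Gamma'$. By parts (i) and (iii), $x\in7n\lambda H'_j$ for some $j$ with $|G\cap H'_j|\ge20^{-n}|H'_j|$. Summing over such $j$ and using (ii),
$$|(A\cap X)\setminus Z|\le(7n\lambda)^n20^n60^n|G|.\qquad\square$$

For the converse, we construct a box within which every move of the sampler is short compared with the box itself.

**Lemma 7.** *If a convex target fails the doubling condition, the sampler has traps.*

**Proof.** Given $\varepsilon$, choose $T>2$ large and $h\in(0,\frac12]$ small, so that
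$$(1+2^{\beta+1}nh)(1+4h)^{n+\beta}\le(1+\varepsilon)(1-2^\beta T^{n-\beta}). \tag{7}$$
Put $\delta=h^2$ and $\lambda=64nT/\delta$. There are points $x\in D$, with $\pi(x)$ arbitrarily small, for which no box meets the doubling requirement with this $\lambda$. Take such a point as origin, and multiply $V$ by a constant so that $V(0)=1$. Let $\mu$ be the measure with density $V^{-\beta}$, which is proportional to $\pi$, and put $\Gamma=\{V<2T\}$.

*Choice of the box.* For a box $S=S_1\times\cdots\times S_k$ centred at $0$, let $a_l(S)$ be the convex hull of the *chords in block $l$*, by which we mean the vectors $y-y'\in E_l$ with $y,y'\in\Gamma\cap S$. This is a symmetric open subset of $E_l$. It increases with $S$ and lies in the bounded set $\Gamma-\Gamma$.

Start with a box $S\subseteq\Gamma$ centred at $0$, and repeatedly replace $S$ by $\prod_l\delta^{-1}a_l(S)$. The first step enlarges $S$, so the sequence is increasing. It is also bounded. Since $a_l$ commutes with increasing unions, the union, again denoted by $S$, satisfies
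$$a_l(S)=\delta S_l,\qquad a_l(2S)\subseteq2\delta S_l,\qquad l=1,\dots,k. \tag{8}$$
The inclusion holds because $\Gamma\cap2S\subseteq\{2y:y\in\Gamma\cap S\}$.

*A lower bound for $V$.* In block $l$, of dimension $d$, choose $d$ chords whose determinant has absolute value at least half the supremum. By Cramer's rule, every chord is a linear combination of these with coefficients in $[-2,2]$. Doing this in each block gives $n$ segments in $\Gamma\cap S$. Their Minkowski average lies in $\Gamma\cap S$ and, by (8), contains a box $y+(\delta/4n)S$.

Suppose that $V(z)<\frac14$ for some $z\in2S$. Contract this box towards $z$ by the factor $1/(8T)$. The result is a translate $R$ of $(\delta/32nT)S$, with centre in $2S$, on which $V\le\frac12$. Then $0\in\lambda R$ and $\pi\ge2\pi(0)$ on $R$, contrary to the choice of origin. Hence
$$V\ge\tfrac14\quad\text{on }2S. \tag{9}$$

*Comparison of masses.* Put $F=S\cap\{V<T\}$, an open set containing $0$. If $V(y)\ge T$, then $V(y/T)\le V(y)/T+1\le2V(y)/T$. A change of variables gives
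$$\mu(S\setminus F)\le2^\beta T^{n-\beta}\mu(S). \tag{10}$$
If $y\in(1+h)S$, then $V(y/(1+h))\le V(y)+h\le(1+4h)V(y)$, by (9). Therefore
$$\mu((1+h)S)\le(1+4h)^{n+\beta}\mu(S). \tag{11}$$

*Moves from $F$.* Let $y\in F$, let $d=\dim E_l$, and let $e$ be a boundary point of $S_l$ in $E_l$. Put $w=\sup\{u>0:y+ue\in\Gamma\}$. Since $y+ue\in2S$ for $0\le u\le1$, (8) gives $w\le2\delta\le h$.

As $V(y)<T$, convexity gives $V(y+ue)\ge Tu/w$ for $u>w$. Using $\beta-d>1$, we find
$$\frac{\int_h^\infty V(y+ue)^{-\beta}u^{d-1}\,du}{\int_0^wV(y+ue)^{-\beta}u^{d-1}\,du}\le\frac{2^\beta d}{\beta-d}\Big(\frac wh\Big)^{\beta-d}\le2^{\beta+1}nh .$$
The points with $u\le h$ lie in $(1+h)S$. Integrate in polar coordinates on each translate of $E_l$ which meets $F$, and then over these translates. This yields
$$\mu(F+E_l)\le(1+2^{\beta+1}nh)\,\mu((1+h)S).$$
Together with (7), (10) and (11), this gives $\pi(F+E_l)\le(1+\varepsilon)\pi(F)$.

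Finally, by (9), $F\subseteq\{\pi\le4^\beta\pi(0)\}$. This set has probability less than $\varepsilon$ if the density at the chosen point is small enough. □

**Theorem 3.** *Let $\pi$ be a convex target, in particular any log-concave density. Fix a blocking, and let $K$ be $K_S$ or $K_R$. Then $K$ is geometrically ergodic if, and only if, the doubling condition holds. In that case all the conclusions of Theorem 1(i) hold.*

**Proof.** Necessity follows from Lemma 7 and Theorem 1(ii).

For sufficiency, apply Lemma 4 with $\Lambda=2(8400n)^n$, and put $M=\Lambda\lambda_1^n$. Decrease $t_1$, if necessary, so that $D_{t_1}$ contains a box $R_*$. Let $N$ be a defect set for $A$. By Lemma 1 we may suppose, after exchanging $A$ and $A^c$, that $|A\cap R_*|\le2n|N\cap R_*|$. Below, $C$ denotes constants independent of $A$ and $N$.

Apply Lemma 6 with $\Gamma=D_{t_1}$, $\Gamma'=R_*$ and $\lambda$ so large that $X=\Gamma$. This gives $|A\cap D_{t_1}|\le C|N\cap D_{t_1}|$. Since $\pi$ is bounded above and below on $D_{t_1}$,
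$$\pi(A\cap D_{t_1})\le C\pi(N).$$

Next apply it with $\Gamma=D_t$, $\Gamma'=D_{Mt}$ and $\lambda=\lambda_1$. Now $X\supseteq D_t\setminus D_{t_1}$, so
$$|(A\setminus D_{t_1})\cap D_t|\le\tfrac12M|A\cap D_{Mt}|+C|N\cap D_t|,\qquad t>0,$$
with $C$ independent of $t$. By (2), $\pi(A\setminus D_{t_1})\le\frac12\pi(A)+C\pi(N)$. Adding the two bounds proves (3). □

The dependence on the parametrization can now be described by a dichotomy.

**Theorem 4.** *Let $\pi$ be a convex target.*

(i) *If the doubling condition holds with balls in place of boxes, then $\pi$ is robust.*

(ii) *Otherwise there is a unit vector $\nu$ with the following property. In the linear coordinates defined by any basis having no vector orthogonal to $\nu$, neither $K_S$ nor $K_R$ is geometrically ergodic for the scalar blocking. In particular, this is so after almost every rotation.*

**Proof.** (i) Use Lemma 4 for balls. As the sets $\{\pi\ge t\}$ are convex, a point with $\pi(x)\le t_1$ is joined by a straight path to the ball provided there. The remaining points form a bounded set, and $\pi$ is bounded. They are therefore joined by straight paths, with a common $b$, to a fixed ball whose closure lies in $D$. Corollary 1 applies.

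(ii) There are points $x_m\in D$, with $\pi(x_m)\to0$, such that no ball $B$ in the non-empty convex set $L_m=\{\pi\ge2\pi(x_m)\}$ has $x_m\in mB$. Let $z_m$ be the point of $\bar L_m$ nearest to $x_m$, at distance $r_m>0$.

The convex set $L'_m=\bar L_m\cap\bar B(x_m,2r_m)$ contains no ball of radius $2r_m/m$. By John's ellipsoid theorem, its width in some unit direction $\nu_m$ is at most $4nr_m/m$. Pass to a subsequence with $\nu_m\to\nu$.

Suppose the sampler is geometrically ergodic for a basis of unit vectors $e_1,\dots,e_n$. By Theorem 3 there is a $\lambda$ such that, for large $m$, $L_m$ contains a parallelepiped $R$, with edges along the $e_i$, for which $x_m\in\lambda R$. If $R$ has diameter $d$, it lies within $\lambda d$ of $x_m$, so $r_m\le\lambda d$.

Contract $R$ towards $z_m$ by the factor $r_m/(2\lambda d)$. The result lies in $L'_m$ and has diameter $r_m/(2\lambda)$. Its width in direction $\nu_m$ is at least this diameter times $\min_i|\nu_m\cdot e_i|$. Hence $\min_i|\nu_m\cdot e_i|\le8n\lambda/m$, and some $e_i$ is orthogonal to $\nu$. □

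## 6. Regression models and the Metropolis algorithm

For log-concave targets it is enough to find a ball of fixed size on which the density is not much lower.

**Lemma 8.** *Let $\pi$ be log-concave. Suppose there is $\delta\in(0,1)$ such that, for almost every $x\in D$, $\pi\ge\delta\pi(x)$ on some ball of radius $\delta$ with centre within $1/\delta$ of $x$. Then $\pi$ is robust.*

**Proof.** By continuity, the hypothesis holds at every $x\in D$ after halving $\delta$. Write $\pi=e^{-U}$, assume $0\in D$, and let $\{U\le U(0)+1\}\subseteq B(0,r)$. Put $T=\log(4/\delta)$.

If $\Delta=U(x)-U(0)\ge T$, convexity gives $|x|\le r\Delta$. The point $z=(1-T/\Delta)x$ then has $|z-x|\le rT$ and $U(z)\le U(x)-T$. Contract the given ball towards $z$ by the factor $\frac12$. The new ball has radius $\delta/2$ and lies a bounded distance from $x$. On it, $\pi\ge(\delta e^T)^{1/2}\pi(x)=2\pi(x)$. Theorem 4(i) applies. □

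**Corollary 3.** *Every probability density proportional to $\prod_{j=1}^mf_j(a_j\cdot x)$, where $a_j\in\mathbb R^n$ and each $f_j:\mathbb R\to[0,\infty)$ is log-concave, is robust.*

**Proof.** We may take $|a_j|=1$, with $0$ in the interior of the support. Subtracting supporting lines at $0$, write $U$ as an affine function plus $\sum_ju_j(a_j\cdot x)$, where the $u_j$ are convex and $u_j\ge u_j(0)=0$. Choose $s>0$ so that they are all bounded on $[-2s,2s]$.

For $x\in D$, let $J=\{j:|a_j\cdot x|\ge s\}$. Consider the open cone of vectors $w$ such that $a_j\cdot w$ and $a_j\cdot x$ have opposite signs for all $j\in J$. It contains $-x$, and only finitely many such cones occur. Each therefore contains a ball of a fixed radius inside $B(0,s)$.

For $w$ in this ball, passing from $x$ to $x+w$ does not increase the terms with $j\in J$. The other terms, and the affine part, change by a bounded amount. Lemma 8 applies. □

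This covers every proper posterior in logistic, probit, Poisson log-linear or fixed-scale quantile regression, with flat, normal or independent log-concave priors, and with or without finitely many linear inequality constraints. The Gibbs sampler for generalized linear models was developed by Dellaportas and Smith (1993). Complexity bounds under further assumptions are given by Chak and Zanella (2025).

**Corollary 4.** *Let $\pi$ be log-concave. If a random walk Metropolis algorithm for $\pi$, with a symmetric increment density $q$, is geometrically ergodic, then $\pi$ is robust.*

**Proof.** Geometric ergodicity forces the probability of accepting a move to be at least some $a>0$ almost everywhere (Roberts and Tweedie, 1996, Theorem 5.1). The convex set $\{w:\pi(x+w)\ge a\pi(x)/2\}$ then has $q$-measure at least $a/2$. Since $q$ is integrable, its intersection with a fixed large ball has Lebesgue measure bounded below. It therefore contains a ball of fixed radius, and Lemma 8 applies. □

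## 7. Discussion

Strong log-concavity alone does not ensure geometric convergence. On the strip $|v|<1$ in $\mathbb R^2$, take $\pi\propto e^{-U}$ with
$$U(u,v)=\frac{u^2}{1-|v|}+u^2+v^2 .$$
This function is strongly convex. At a point $(a,v_0)$ where $U\ge2$, the rectangle $\{|u|<|a|/4,\ |v|<\frac12\}$ verifies the doubling condition with $\lambda=5$. So the sampler in the coordinates $(u,v)$ is geometrically ergodic.

On the other hand, convexity gives $U(u,v)\ge U(a,0)+4a(u-a)+a^2|v|$. For $a>0$, the set $\{\pi\ge\pi(a,0)\}$ thus lies in the wedge $|v|\le4(a-u)/a$. Consider a rectangle in this wedge, of diameter $d$ and inclined at angle $\theta$, whose enlargement by $\lambda$ contains $(a,0)$. Its extent in the $v$ direction is at most $8\lambda d/a$ and at least $d\min\{|\sin\theta|,|\cos\theta|\}$. Letting $a\to\infty$, we see from Theorem 3 that every rotation other than a multiple of a right angle destroys geometric ergodicity.

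The constants $1/n$ and $n$ in Corollary 2 are sharp. Let $\pi$ be smooth, positive, spherically symmetric, and proportional to $|x|^{-n}(\log|x|)^{-2}$ for large $|x|$. The ratio in (1) tends to $1/n$, and $x\cdot\nabla U\to n$. Put $F_r=\{x:\min_i|x_i|>r\}$. Then $F_r+E_l\subseteq\{|x|>r\}$ for each $l$. Since $\pi(|x|>r)$ is a constant multiple of $1/\log r$ for large $r$, dominated convergence over directions gives $\pi(F_r)/\pi(|x|>r)\to1$. The sampler therefore has traps for every blocking.

The Gibbs sampler is unchanged by one-to-one transformations of the separate blocks. Theorems 2 and 3 may thus be applied after, for instance, taking logarithms of scale parameters. Outside the class of convex targets, we have shown only that our conditions are sufficient.
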